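\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Exm}{Example}
\newtheorem{Rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\ngl}{\mathsf{neg}(\kappa)}
\newcommand{\PRF}{\mathsf{PRF}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\Geom}{\mathrm{Geom}}

\title{Private Stream Aggregation with the Error of a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study differentially private summation of time-series data when
every user sends one message per time-step to an untrusted analyst. Valovich and
Ald\`a obtained such a mechanism from any key-homomorphic weak pseudo-random
function. Its error grows as the fraction $\gamma$ of honest users decreases, and
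so does the error of every mechanism in which the users add independent noise.
We remove this loss under the same assumption. Our mechanism has the error of the
\emph{centralised} Geometric mechanism and preserves computational
$(\epsilon,0)$-differential privacy even if \emph{all users but one} are
adaptively compromised. One setup serves an unbounded polynomial number of
time-steps, and no random oracle is used. Under the Decisional Diffie-Hellman
assumption, the keys, the messages and the work of a user are moreover bounded
independently of the number of users.
\end{abstract}

\section{Introduction}

A trusted curator can publish a sum of sensitivity $S$ with
$\epsilon$-differential privacy and error $O(S/\epsilon)$ \cite{DMNS,GRS}.
\emph{Private Stream Aggregation} (PSA), due to Shi et al.\ \cite{Shi}, aims at
the same result without a curator. After a single setup, each of $n$ users sends
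one message per time-step to an analyst, who decodes a noisy sum. The users never
see each other's messages.

Valovich and Ald\`a \cite{VA} showed that a key-homomorphic weak pseudo-random
function (PRF), together with a suitable embedding of the data, yields such a
mechanism in the standard model. Their main theorem gives computational
$(\epsilon,\delta)$-differential privacy with error $O(S/\epsilon)$. It treats
both $\delta$ and the fraction $\gamma$ of non-compromised users as constants.
With failure probability $\beta$, their bound for the Skellam mechanism is
\begin{equation}\label{old}
\frac{S}{\epsilon}\left(\frac1\gamma\ln\frac1\delta+\ln\frac2\beta\right).
\end{equation}
Infinitely divisible noise removes the dependence on $\delta$
\cite{GX,BBGN,HM}, but not the dependence on $\gamma$. Compromised users can
subtract their own noise, so every set of $\gamma n$ users has to supply enough
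noise by itself. This multiplies the variance by $1/\gamma$. A user who trusts
nobody is protected only at an error of order $S\sqrt n/\epsilon$, which is
achievable without any cryptography.

The loss disappears if the users hold shares of one noise value that none of them
knows. For a number of time-steps fixed in advance, the setup could simply deal
out one such sharing per time-step. Its cost would then grow with the stream, and
at that price one-time pads would already make PSA unnecessary. The problem is to
obtain hidden noise from \emph{reusable keys and without interaction}.

\medskip\noindent\textbf{Objectives.} We ask for a one-message mechanism, with a
setup that is independent of the length of the stream, such that
\begin{itemize}
\item the error is that of a trusted curator, with $\delta=0$ and for any number
of adaptively compromised users;
\item no assumption beyond that of \cite{VA} is needed;
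\item under the Decisional Diffie-Hellman (DDH) assumption, the cost for a user
does not grow with $n$.
\end{itemize}

\noindent\textbf{Contributions.} Theorem~\ref{main} meets these objectives. It
deletes the term $\frac1\gamma\ln\frac1\delta$ from \eqref{old}, up to a
negligible addition to $\beta$, and it drops the embedding from the hypotheses.

The main idea concerns computing on shares in a group. In group-based homomorphic
secret sharing \cite{BGI}, a multiplication leaves the parties with shares of a
group element. They convert these back into integer shares by a procedure that is
specific to two parties. We avoid this conversion. Every user picks her next
integer share pseudo-randomly, and the \emph{analyst} computes a public offset
that makes the shares consistent. The users never need to learn the offsets. The
shares must be small enough for the analyst to find the offsets, so they leak with
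inverse-polynomial probability. We let their range grow with time, which bounds
the probability of a leak over the entire stream, and we combine many instances
so that a few leaks are harmless.

The results are asymptotic and we make no claim of practicality. Messages are
much longer than in \cite{VA}, and the analyst's work in time-step $t$ is
$t^2\cdot\mathrm{poly}(\kappa,n)$, where $\kappa$ is the security parameter. As in
\cite{VA}, the setup must be executed securely and all users must send their
messages.

\medskip\noindent\textbf{Related Work.} Later PSA schemes have tighter reductions
\cite{BJL}, rest on lattices \cite{VA2,BGZ}, or support arbitrary labels in the
standard model \cite{EK}. They transport values that the users have perturbed
themselves. The best noise distributions for this purpose are order-optimal for
constant $\gamma$, even for large $\epsilon$ \cite{HM}, but all of them are
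subject to the loss described above (Lemma~\ref{lower}). Pathegama et al.\
\cite{PACZ} show that suitably correlated local noise comes arbitrarily close to
the centralised error under pure differential privacy. They leave the efficient
and secure generation of their correlations open. We solve the corresponding
generation problem for additive shares of discrete noise.

The joint sampling of hidden noise by \emph{interactive} protocols goes back to
Dwork et al.\ \cite{ODO}. Interaction can be removed by reusable two-round secure
computation, which is known from DDH \cite{BGMM}, from pairings \cite{BL20} and
from Learning Parity with Noise \cite{BGSZ}. Under these specific assumptions one
can therefore derive a mechanism with centralised error whose messages grow
polynomially with $n$. Under Learning with Errors, multi-party homomorphic secret
sharing built on homomorphic encryption \cite{DHRW} gives one with short messages.
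We do not claim these consequences as ours. To our knowledge, no earlier result
gives centralised error from an arbitrary key-homomorphic weak PRF, or from DDH
with a cost per user that is independent of $n$.

We reuse several ideas. The representation of values in Appendix~\ref{appA} is
that of Boyle, Gilboa and Ishai \cite{BGI}, with encryption in the style of
\cite{BHHO}. Emulating virtual parties through degree-three encodings is a
standard technique, see \cite{BGI17}. The multiplication identity in
Appendix~\ref{appB} adapts the one used for arithmetic garbling by Meyer et al.\
\cite{MORS} and for homomorphic authenticators by Ishai, Li and Lin \cite{ILL}.
Removing a round by garbling the next-message function follows \cite{GGHR,BL20}.

\section{Preliminaries}

\subsection{Problem statement}\label{problem}

Let $\kappa$ be the security parameter and let $[n]=\{1,\dots,n\}$. There are
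$n\ge2$ users, where $n=\mathrm{poly}(\kappa)$. In time-step $t=1,2,\dots$ user
$i$ holds a value $d_{i,t}\in\mathcal D=\{w,\dots,w'\}\subset\Z$, where $w<w'$.
The analyst is interested in the sum query
$f_{\mathcal D}(d_{1,t},\dots,d_{n,t})=\sum_i d_{i,t}$, which has sensitivity
$S=w'-w$. The privacy parameter $\epsilon>0$ is a rational number of $O(\kappa)$
bits. We assume that $|w|,|w'|,1/\epsilon,n,t<2^\kappa$ and put $Q=2^{4\kappa}$.

The setup is run once, by a dealer or by a secure multi-party protocol.
Afterwards the users keep only their keys and the public parameters. The analyst
may compromise users at any time and thereby obtains their keys. No bound on the
number of compromised users is given.

\subsection{Definitions}

Adversaries are non-uniform and run in polynomial time. We write $\approx$ for
computational indistinguishability and $\ngl$ for a negligible function.

\begin{Def}[Stream mechanism]
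A stream mechanism consists of three algorithms. The setup maps $(1^\kappa,n)$ to
public parameters $\pp$ and keys $K_1,\dots,K_n$; it is given no bound on the
number of time-steps. User $i$ computes one message from $(\pp,K_i,t,d_{i,t})$.
The analyst computes an estimate of $\sum_id_{i,t}$ from $\pp$, $t$ and the $n$
messages of time-step $t$. The mechanism is efficient if the first two algorithms
run in time $\mathrm{poly}(\kappa,n)$ and the third in time
$\mathrm{poly}(\kappa,n,t)$. An estimate is $(\alpha,\beta)$-accurate if its error
exceeds $\alpha$ in absolute value with probability at most $\beta$.
\end{Def}

We use the following adaptive form of computational differential privacy
\cite{MPRV}.

\begin{Def}[Computational Differential Privacy]\label{cdpdef}
In experiment $b\in\{0,1\}$, an adversary $\mathcal T$ receives $\pp$. In any
order, it may compromise users and request the message of a user $i$ for a
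time-step $t$, written in unary, and a value $d\in\mathcal D$. Each pair $(i,t)$
is requested at most once. Exactly one request is a challenge
$(h,t^*,d^{[0]},d^{[1]})$, which is answered using $d^{[b]}$. User $h$ is never
compromised. The mechanism preserves $(\epsilon,\delta)$-{\upshape\sffamily CDP}
if for every such $\mathcal T$
\[\Pr[\mathcal T=1\mid b=0]\le e^\epsilon\Pr[\mathcal T=1\mid b=1]+\delta+\ngl.\]
\end{Def}

All groups are finite, abelian and written additively. Their descriptions are
public and fixed for each $\kappa$, and group operations, equality tests and
uniform sampling are efficient. Products of integer vectors with matrices over a
group have the usual meaning. For an integer vector $y$ and a group element $g$,
we write $yg$ for the vector with entries $y[l]g$.

\begin{Def}[Key-homomorphic weak PRF]
Let $\mathcal K$ and $G\ne\{0\}$ be groups and let $M$ be an efficiently samplable
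set. An efficiently computable family $\{\mathsf F_k:M\to G\}_{k\in\mathcal K}$ is
a key-homomorphic weak PRF if $\mathsf F_{k+k'}=\mathsf F_k+\mathsf F_{k'}$ and,
for uniform $k$, polynomially many pairs $(x,\mathsf F_k(x))$ with uniform $x$ are
indistinguishable from independent uniform elements of $M\times G$.
\end{Def}

Such a family implies one-way functions and hence an ordinary PRF, denoted $\PRF$,
with any polynomial input and output length. Finally, $\Geom$ denotes the noise of
the Geometric mechanism \cite{GRS}. It gives $x\in\Z$ the probability
$\frac{1-\theta}{1+\theta}\theta^{|x|}$, where $\theta=e^{-\epsilon/S}$.

\subsection{Mechanism overview}

Our main result is the following.

\begin{Thm}\label{main}
Let $\epsilon,n,\mathcal D$ be as in Section~\ref{problem}. If a key-homomorphic
weak PRF exists, then there is an efficient stream mechanism for
$f_{\mathcal D}$, with exactly one message per user and time-step, such that:
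\begin{enumerate}
\item It preserves $(\epsilon,0)$-{\upshape\sffamily CDP} against the adaptive
compromise of up to $n-1$ users.
\item For every polynomial $T$ and all data, the errors in time-steps $1,\dots,T$
are indistinguishable from independent samples of $\Geom$. For every
$\beta\in(0,1)$, each of these estimates is
$\big(\frac S\epsilon\ln\frac2\beta,\ \beta+\ngl\big)$-accurate.
\end{enumerate}
Suppose in addition that an element of $G$ of superpolynomial order is known and
that there is a PRF in $\NC$; all hypotheses then hold under DDH. In this case
the lengths of $\pp$, of each key and of each message, and the running time of a
user, can be bounded by a polynomial in $\kappa$ that does not depend on $n$.
\end{Thm}

In each time-step, user $i$ derives a \emph{pad} and a \emph{hint} from her key.
She sends the hint together with the sum of her value and her pad. From the hints
the analyst computes a correction term. The pads and the correction term add up to
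a single noise value, which remains hidden from any $n-1$ users. Each user is
therefore protected as if she had added all the noise herself.

Section~\ref{sharing} defines this primitive and states our two constructions.
Section~\ref{cdp} derives privacy from it. Section~\ref{mech} supplies the noise
distribution and proves Theorem~\ref{main}.

\section{Non-interactive Noise Sharing}\label{sharing}

\subsection{The definition of noise sharing and its security}

Let $\Samp$ be a polynomial-size circuit that maps a uniform string $\rho$ to
$\Z_Q$.

\begin{Def}[Noise sharing]\label{nsdef}
A noise sharing scheme consists of three algorithms.
\begin{description}
\item[$\mathsf{Setup}$:] On input $(1^\kappa,n)$, output $\pp,K_1,\dots,K_n$.
\item[$\mathsf{Share}$:] On input $(\pp,K_i,t)$, deterministically output a hint
$H_{i,t}$ and a pad $u_{i,t}\in\Z_Q$.
\item[$\mathsf{Rec}$:] On input $(\pp,t,H_{1,t},\dots,H_{n,t})$,
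deterministically output $z_t\in\Z_Q$.
\end{description}
The first two run in time $\mathrm{poly}(\kappa,n)$ and the third in time
$\mathrm{poly}(\kappa,n,t)$. The noise of time-step $t$ is
$e_t=z_t+\sum_iu_{i,t}$. For $h\in[n]$ and a polynomial $T$, let
\[V_h=\big(\pp,\ (K_i)_{i\ne h},\ (H_{h,t})_{t\le T}\big).\]
The scheme is secure for $\Samp$ if, for all $h=h(\kappa)$ and $T$,
\[\big(V_h,(e_t)_{t\le T}\big)\approx\big(V_h,(e'_t)_{t\le T}\big),\]
where the $e'_t$ are fresh independent outputs of $\Samp$.
\end{Def}

To prove security it suffices to show that $(V_h,(e_t)_t)\approx(V',(e'_t)_t)$ for
some $V'$ independent of $(e'_t)_t$, because this also gives $V_h\approx V'$.

\subsection{Feasibility of secure noise sharing}

\begin{Thm}\label{general}
If a key-homomorphic weak PRF exists, then there is a secure noise sharing scheme
for every polynomial-size circuit $\Samp$.
\end{Thm}

The proof is in Appendix~\ref{appB}. It starts from a two-round protocol for
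sampling the noise. A user cannot wait for the first round, so she sends a garbled
circuit that computes her second-round messages. The analyst must obtain the input
labels for the first-round messages prescribed by the other users' keys, and for
no others. Otherwise a coalition could resample its contribution and average the
noise away. We use public offsets to deliver exactly these labels.

Both of our constructions rely on two lemmas. The first is due to Alamati,
Montgomery and Patranabis \cite{AMP}, and we include its short proof. Put
$\ell=\lceil\log_2|\mathcal K|\rceil+2\kappa$.

\begin{Lem}[\cite{AMP}]\label{subset}
Let $J$ be a polynomial, and let $A\in G^{J\times\ell}$, $s\in\{0,1\}^\ell$ and
$U\in G^J$ be uniform and independent. Then $(A,As)\approx(A,U)$.
\end{Lem}
\begin{proof}
By weak pseudo-randomness we may replace $A$ by $(\mathsf F_{k_l}(x_j))_{j,l}$ for
uniform $k_l$ and $x_j$. Then $As=(\mathsf F_k(x_j))_j$ with $k=\sum_ls[l]k_l$.
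The maps $s\mapsto\sum_ls[l]k_l$ form a universal hash family, so
$(k_1,\dots,k_\ell,k)$ is statistically close to uniform by the leftover hash
lemma. Weak pseudo-randomness now applies to all $\ell+1$ columns.
\end{proof}

The second lemma describes what small masks reveal. Our schemes consist of $N$
\emph{instances} of a subprotocol. In each instance and for each $t\ge0$, a user
draws at most $W$ \emph{masks} from $[B_t]$, where
\begin{equation}\label{Bt}
B_t\text{ is the least power of two with }B_t\ge2NW(t+1)^2.
\end{equation}
Here $t=0$ refers to the setup. Every mask $y\in[B_t]$ protects a bit $v$ that
does not depend on any mask. We call $y$ \emph{exposed} if $y-v\notin[B_t-1]$. For
a fixed user $h$, an instance is \emph{exposed} if one of her masks in it with
$t\le T$ is exposed.

\begin{Lem}\label{masks}
Let the masks of user $h$ be uniform and independent. Then the set of exposed
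masks is independent of all randomness other than her masks. Conditioned on this
set and on that randomness, the differences $y-v$ of the unexposed masks are
independent and uniform on $[B_t-1]$, and each exposed mask is determined by its
bit $v$. The probability that at least $j$ instances are exposed is at most
$1/j!$.
\end{Lem}
\begin{proof}
The only exposed value is $y=B_t$ if $v=0$, and $y=1$ if $v=1$. In both cases it
has probability $1/B_t$, and $y\mapsto y-v$ maps the other values bijectively onto
$[B_t-1]$. This proves the first two claims. The instances are exposed
independently, each with probability at most
$\sum_{t\ge0}W/B_t\le\pi^2/(12N)<1/N$. A union bound gives
$\binom NjN^{-j}\le1/j!$.
\end{proof}

In a security proof we may therefore fix the set of exposed masks first. The rest
of the experiment can still be sampled efficiently, and the distribution of all
other secrets is unchanged.

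\subsection{A compact noise sharing scheme}

\begin{Thm}\label{compact}
Assume a key-homomorphic weak PRF, a known element $g\in G$ of superpolynomial
order, and a PRF in $\NC$. Then there is a secure noise sharing scheme for every
$\Samp$ in $\NC$ in which each $K_i$ is a single PRF key. The lengths of $\pp$ and
of the hints, and the running time of $\mathsf{Share}$, are bounded by a
polynomial in $\kappa$ that does not depend on $n$.
\end{Thm}

The proof is in Appendix~\ref{appA}. Its central step is short. Suppose that a
hidden vector is shared as $\sigma=p+\sum_iy_i$, where user $i$ knows $y_i$ and
the analyst knows the offset $p$. Suppose also that a public matrix $C$ over $G$
satisfies $C\sigma=\sigma'g$ for the next hidden vector $\sigma'$. User $i$ picks
new masks $y'_i$ and sends $Cy_i-y'_ig$. The analyst adds up these messages and
$Cp$, and obtains $(\sigma'-\sum_iy'_i)g$. A short search gives the new offset
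$\sigma'-\sum_iy'_i$. No message depends on an offset, so a user can send the
messages for a long chain of such steps at once.

\begin{Exm}\label{ddh}
Let $G$ be a subgroup of prime order of $\Z_P^*$, for a prime $P$, in which DDH is
hard. In multiplicative notation, $\mathsf F_k(x)=x^k$ is a key-homomorphic weak
PRF, and every generator has superpolynomial order. The PRF of Naor and Reingold
\cite{NR} is secure under the same assumption and, with a preprocessed key, is
computable in $\mathsf{TC}^0\subseteq\NC$. Hence Theorem~\ref{compact} applies.
\end{Exm}

\begin{Rem}
The quadratic residues modulo $P^2$, proposed in \cite[Example~1]{VA}, cannot be
used instead. Raising to the power $P-1$ maps them onto the subgroup of order $P$,
where discrete logarithms are easy. A random pair $(x,x^k)$ thus reveals
$k\bmod P$, and exponentiation is not a weak PRF in that group.
\end{Rem}

\section{Achieving Computational Differential Privacy}\label{cdp}

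A noise sharing scheme defines a stream mechanism with the same setup. User $i$
sends
\[c_{i,t}=\big(H_{i,t},\ d_{i,t}+u_{i,t}\bmod Q\big).\]
The analyst outputs the representative in $[-Q/2,Q/2)$ of
\begin{equation}\label{output}
z_t+\sum_i(d_{i,t}+u_{i,t})=\sum_id_{i,t}+e_t\pmod Q.
\end{equation}

\begin{Thm}\label{cdpthm}
Let $\chi$ be a distribution on $\Z$ with $\chi(x)\le e^\epsilon\chi(x')$ whenever
$|x-x'|\le S$. Let the output of $\Samp$ have negligible statistical distance from
$\chi\bmod Q$. If the noise sharing scheme is secure for $\Samp$, then the above
mechanism preserves $(\epsilon,0)$-{\upshape\sffamily CDP}.
\end{Thm}
\begin{proof}
Let $T$ bound the running time of $\mathcal T$. Let $\pi_b(h)$ be the probability,
in experiment $b$, that $\mathcal T$ challenges user $h$ and outputs $1$. For
fixed $h$ we reproduce this event from $(V_h,(e_t)_{t\le T})$ as follows. Run
$\mathcal T$, and stop with output $0$ if it compromises $h$ or challenges another
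user. Answer everything that concerns a user $i\ne h$ using $K_i$. To answer a
request $(h,t,d)$, compute the hints and pads of the other users, compute $z_t$,
and return $H_{h,t}$ together with
\[(d+e_t)-z_t-\sum_{i\ne h}u_{i,t}=d+u_{h,t}.\]
This procedure is efficient and outputs $1$ with probability $\pi_b(h)$.

Let $\pi'_b(h)$ be its probability of outputting $1$ when the $e_t$ are replaced
by independent samples of $\chi$. By security, $|\pi_b(h)-\pi'_b(h)|\le\ngl$. This
bound is uniform in $h$, since security holds for every sequence $h(\kappa)$. In
the modified procedure each $e_t$ is used at most once, so it can be drawn when it
is needed. The bit $b$ enters only through $d^{[b]}+e_{t^*}$, where $e_{t^*}$ is
fresh and $|d^{[0]}-d^{[1]}|\le S$. Conditioning on the history before the
challenge therefore gives $\pi'_0(h)\le e^\epsilon\pi'_1(h)$. Summing over the $n$
values of $h$ yields
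\[\Pr[\mathcal T=1\mid b=0]\le e^\epsilon\Pr[\mathcal T=1\mid b=1]
+n(1+e^\epsilon)\cdot\ngl.\]
The last term is negligible in the usual range $\epsilon=O(\log\kappa)$, which
contains every constant $\epsilon$ and to which all privacy statements in this
paper refer.
\end{proof}

\section{Mechanisms for Differential Privacy}\label{mech}

Since the noise is sampled once, it need not be closed under convolution, and we
can use $\Geom$ itself. We sample it digit by digit, as in \cite{ODO}.

\begin{Lem}\label{geom}
The distribution $\Geom$ satisfies the condition on $\chi$ in
Theorem~\ref{cdpthm}. A sample exceeds $\frac S\epsilon\ln\frac2\beta$ in absolute
value with probability at most $\beta$. There is a circuit $\Samp$ in $\NC$ whose
output is within statistical distance $8\kappa2^{-\kappa}$ of $\Geom\bmod Q$.
\end{Lem}
\begin{proof}
The first claim follows from $\theta^{-S}=e^\epsilon$. The mass outside
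$[-\alpha,\alpha]$ is
$2\theta^{\lfloor\alpha\rfloor+1}/(1+\theta)\le2\theta^\alpha$, which gives the
second claim.

A sample of $\Geom$ is distributed as $X-X'$ for independent copies $X,X'$ of a
variable with $\Pr[X=x]=(1-\theta)\theta^x$, $x\ge0$. If $x$ has binary digits
$x_j$, then $\theta^x=\prod_j(\theta^{2^j})^{x_j}$. Hence the digits of $X$ are
independent, and digit $j$ equals $1$ with probability
$\theta^{2^j}/(1+\theta^{2^j})$. Modulo $Q$ only the lowest $4\kappa$ digits of
$X$ and of $X'$ matter. We sample each with error at most $2^{-\kappa}$ by
comparing $\kappa$ random bits with a precomputed threshold. Comparison and
subtraction are in $\NC$.
\end{proof}

For comparison we record a quantitative form of the folklore argument from the
introduction. It applies to any PSA scheme whose users perturb their data with
independent additive noise.

\begin{Lem}\label{lower}
Let $\gamma n$ be a positive integer and let
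$1/\mathrm{poly}(\kappa)\le\epsilon+\delta\le1/8$. Suppose the analyst learns
$\sum_i(d_i+r_i)$, where the integer noise values $r_i$ are independent of each
other and of the data, and compromised users disclose their $r_i$. If
$(\epsilon,\delta)$-{\upshape\sffamily CDP} holds whenever $\gamma n$ users are not
compromised, then for large $\kappa$
\[\mathrm{Var}\Big(\sum_ir_i\Big)\ge
\Big\lfloor\frac1\gamma\Big\rfloor\cdot\frac{S^2}{512(\epsilon+\delta)^2}.\]
\end{Lem}
\begin{proof}
Let $Z$ be the total noise of a set of $\gamma n$ users, and compromise all other
users. Privacy against threshold tests gives
$\Pr[Z\le x]\le e^\epsilon\Pr[Z\le x-S]+\delta+\ngl$ for all $x$. Thus every
interval $(x-S,x]$ has mass at most
$1-e^{-\epsilon}+\delta+\ngl\le\zeta$, where $\zeta=2(\epsilon+\delta)\le1/4$. By
Chebyshev's inequality, some interval of length $\sqrt{8\,\mathrm{Var}(Z)}$ has
mass at least $1/2$. Hence $(\sqrt{8\,\mathrm{Var}(Z)}/S+1)\zeta\ge1/2$, and so
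$\mathrm{Var}(Z)\ge S^2/(128\zeta^2)$. Add this bound over
$\lfloor1/\gamma\rfloor$ disjoint sets of users.
\end{proof}

The variance of $\Geom$ is $2\theta/(1-\theta)^2\le2S^2/\epsilon^2$. For
$\delta\le\epsilon$ it is thus smaller, by a factor $\Omega(1/\gamma)$, than that
of any noise covered by Lemma~\ref{lower}. For $n-1$ compromised users the factor
is $\Omega(n)$. We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{general}, or Theorem~\ref{compact} under the additional
hypotheses, to the sampler of Lemma~\ref{geom}. Use the mechanism of
Section~\ref{cdp}. Privacy follows from Theorem~\ref{cdpthm}. By \eqref{output}
and Definition~\ref{nsdef}, the estimates are indistinguishable from the exact
sums plus independent samples of $\Geom$, reduced into $[-Q/2,Q/2)$. The sums are
at most $2^{2\kappa}$ in absolute value and $S/\epsilon\le2^{2\kappa+1}$, so the
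reduction changes a value with negligible probability. The accuracy bound follows
from Lemma~\ref{geom}, because comparing the error with a threshold is an
efficient test. Example~\ref{ddh} covers DDH.
\end{proof}

\section{Conclusions}

We showed that collusion need not cost any accuracy in Private Stream Aggregation.
A key-homomorphic weak PRF suffices to match the Geometric mechanism of a trusted
curator, with pure computational differential privacy, against any adaptively
chosen coalition. Under DDH the cost for a user is independent of the number of
users. It remains open whether one-way functions suffice, and whether DDH allows
messages of a constant number of group elements.

\appendix

\section{Proof of Theorem~\ref{compact}}\label{appA}

We use two published results.

\medskip\noindent\textbf{Branching programs} \cite{Bar}. Let $P(k,t)\in\{0,1\}$ be
computable in $\NC$. There are a polynomial $L$, bit positions
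$\iota(1),\dots,\iota(L)$ and a unit vector $v_0\in\{0,1\}^5$, all independent of
$k$, with the following property. From $k$ one can efficiently compute $5\times5$
permutation matrices $M_{j,0},M_{j,1}$ such that the vectors $v^t_0=v_0$ and
$v^t_j=M_{j,t[\iota(j)]}v^t_{j-1}$ satisfy $v^t_L[1]=P(k,t)$. (Apply Barrington's
theorem and then fix the bits of $k$.)

\medskip\noindent\textbf{Randomised encodings} \cite{IK,AIK}. For every
multi-output function $\Phi$ in $\NC$ there is a polynomial-size map
$\widehat\Phi(x;\omega)$ of total degree at most three over $\mathbb F_2$ with two
properties. First, $\Phi(x)$ is efficiently computable from
$\widehat\Phi(x;\omega)$. Second, for uniform $\omega$, the distribution of
$\widehat\Phi(x;\omega)$ is efficiently samplable from $\Phi(x)$.

\subsection{Sharing the output of one hidden program}

An instance gives the users integer shares of $P(k,t)$, for all $t$, where $k$ is
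known only to the setup. Let $q=5(\ell+1)$. User $i$ has masks
$y_{i,0}\in[B_0]^q$, and masks $y^t_{i,j}\in[B_t]^q$ for $t\ge1$ and $j\in[L]$. We
put $y^t_{i,0}=y_{i,0}$.

\begin{description}
\item[Setup.] Choose independent uniform
$s_0,\dots,s_L\in\{1\}\times\{0,1\}^\ell$, and write
$\sigma^t_j=v^t_j\otimes s_j\in\{0,1\}^q$. The vector $\sigma_0=\sigma^t_0$ does
not depend on $t$. For $j\in[L]$ and $b\in\{0,1\}$, choose
$C_{j,b}\in G^{q\times q}$ as follows. Its row $(a',l)\in[5]\times[\ell+1]$
consists of five blocks in $G^{\ell+1}$. Block $a$ is a uniform vector $c$ subject
to
\[c^\top s_{j-1}=M_{j,b}[a',a]\,s_j[l]\,g.\]
It is sampled by choosing its last $\ell$ entries uniformly and solving for the
first. With $C^t_j=C_{j,t[\iota(j)]}$ we have
\begin{equation}\label{step}
C^t_j\sigma^t_{j-1}=\sigma^t_j\,g.
\end{equation}
Publish all $C_{j,b}$ and $p_0=\sigma_0-\sum_iy_{i,0}$.

\item[Users.] In time-step $t$, user $i$ sends
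$m^t_{i,j}=C^t_jy^t_{i,j-1}-y^t_{i,j}\,g$ for all $j\in[L]$. Her share is
$y^t_{i,L}[1]$.

\item[Analyst.] Start with $p^t_0=p_0$. For $j=1,\dots,L$, find by search in each
coordinate a vector $p^t_j\in\{-nB_t,\dots,0\}^q$ with
\[p^t_j\,g=C^t_jp^t_{j-1}+\sum_im^t_{i,j}.\]
The offset of the instance is $p^t_L[1]$.
\end{description}

\begin{Lem}\label{bpcorrect}
For $t\le T$ and large $\kappa$, we have $p^t_L[1]+\sum_iy^t_{i,L}[1]=P(k,t)$.
\end{Lem}
\begin{proof}
We show $p^t_j=\sigma^t_j-\sum_iy^t_{i,j}$ by induction on $j$. It holds for
$j=0$. If it holds for $j-1$, then by \eqref{step} the right-hand side of the
analyst's equation is $(\sigma^t_j-\sum_iy^t_{i,j})g$. The vector in brackets lies
in the search range. It is the only solution there, since the order of $g$ exceeds
$nB_T$. Finally, $\sigma^t_L[1]=v^t_L[1]s_L[1]=P(k,t)$.
\end{proof}

The bit protected by the mask $y^t_{h,j}[l]$ is $\sigma^t_j[l]$.

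\begin{Lem}\label{bphide}
Fix $k$ and the masks of all users other than $h$. Let the masks of $h$ be uniform,
conditioned on the instance being unexposed. Then the matrices $C_{j,b}$, the
vector $p_0$ and the messages of $h$ for $t\le T$ are jointly indistinguishable
from a distribution that can be sampled efficiently without $k$.
\end{Lem}
\begin{proof}
Put $\tilde y^t_j=y^t_{h,j}-\sigma^t_j$. The vector $\tilde y_0=\tilde y^t_0$ is
common to all $t$. By Lemma~\ref{masks}, these vectors are uniform on their ranges
and independent of $k$, the $s_j$ and the matrices. By \eqref{step},
\[m^t_{h,j}=C^t_j\tilde y^t_{j-1}-\tilde y^t_j\,g,\qquad
p_0=-\tilde y_0-\sum_{i\ne h}y_{i,0}.\]
So everything can be sampled from the matrices alone, and it remains to show that
they are pseudo-random. Among the matrices, $s_0$ occurs only in $C_{1,0}$ and
$C_{1,1}$. The first entry of each of their blocks is a value independent of
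$s_0$, minus the product of a fresh uniform vector in $G^\ell$ with the last $\ell$
entries of $s_0$. By Lemma~\ref{subset} we may replace both matrices by uniform
ones. After that, $s_1$ occurs only in $C_{2,0}$ and $C_{2,1}$, in the same way.
After $L$ such steps all matrices are uniform.
\end{proof}

\subsection{The scheme and its security}

Let $\PRF$ be in $\NC$. The setup chooses keys $k_1,\dots,k_\kappa$, which we call
seeds and which are given to nobody. Parse $Y^t_r=\PRF_{k_r}(t)$ as
$(R^t_r,\rho^t_r,\omega^t_r)$ with $R^t_r\in\Z_Q$, and let
$Y^t=(Y^t_1,\dots,Y^t_\kappa)$. The function
\begin{equation}\label{Phi}
\Phi\big((R_r,\rho_r)_r\big)=\Samp\Big(\bigoplus_r\rho_r\Big)-\sum_rR_r\bmod Q
\end{equation}
is in $\NC$. Put
\[\Psi^t=\widehat\Phi\Big((R^t_r,\rho^t_r)_r\,;\ \bigoplus_r\omega^t_r\Big).\]
Every bit of $\Psi^t$ is a polynomial of degree at most three over $\mathbb F_2$
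in the bits of $Y^t$. The sum $\sum_rR^t_r$ is a linear form modulo $Q$ in these
bits.

\begin{description}
\item[$\mathsf{Setup}$:] Create one instance for each monomial of degree one, two
or three in the bits of $Y^t$. Such a monomial is an $\NC$ function of $t$ and of
at most three seeds. Let $N$ be the number of instances, let $W$ be the largest
value of $Lq$, and define $B_t$ by \eqref{Bt}. The keys $K_i$ are independent PRF
keys, and $K_i$ generates all masks of user $i$. The public data of the instances
form $\pp$.

\item[$\mathsf{Share}$:] By taking linear combinations of her shares of the
monomials, user $i$ obtains a share of $\Psi^t$ modulo $2$ and a share of
$\sum_rR^t_r$ modulo $Q$. Her hint consists of her messages in all instances and
her share of $\Psi^t$. Her pad is her share of $\sum_rR^t_r$.

\item[$\mathsf{Rec}$:] Compute the offsets of all instances. Combine them with the
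shares in the hints and the constant terms to obtain $\Psi^t$, and decode the
value $\Phi^t$ of $\Phi$. Combine them also into the offset $o_t$ with
$o_t+\sum_iu_{i,t}=\sum_rR^t_r$. Output $z_t=\Phi^t+o_t$.
\end{description}

By Lemma~\ref{bpcorrect}, $e_t=\Samp(\bigoplus_r\rho^t_r)$. The numbers $N$ and
$W$ are polynomial in $\kappa$ and do not depend on $n$. All masks and all entries
of $p_0$ have $O(\kappa)$ bits. This gives the claimed bounds, and $\mathsf{Rec}$
runs in time $nt^2\cdot\mathrm{poly}(\kappa)$.

\begin{proof}[Proof of Theorem~\ref{compact}]
It remains to prove security. Fix $h$ and $T$. We modify $(V_h,(e_t)_{t\le T})$ in
a sequence of games, keeping $e_t=\Samp(\bigoplus_r\rho^t_r)$ throughout.

\smallskip\noindent\textbf{Game 1.} Make the masks of $h$ truly random. This is
indistinguishable, as $K_h$ is used only to generate them. Fix the set of exposed
masks. By Lemma~\ref{masks}, fewer than $\kappa/3$ instances are exposed, except
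with negligible probability. Then there is an index $r^*$ such that no exposed
instance involves the seed $k_{r^*}$.

\smallskip\noindent\textbf{Game 2.} Compute the share of $\Psi^t$ held by $h$ from
$\Psi^t$, the offsets and the shares of the other users. By Lemma~\ref{bpcorrect}
nothing changes. The masks of $h$ now enter only through the vectors $p_0$ and her
messages $m^t_{h,j}$.

\smallskip\noindent\textbf{Game 3.} In every unexposed instance, replace the public
data and the messages of $h$ by the distribution from Lemma~\ref{bphide}. The
offsets are still computed by the analyst's algorithm, with value $0$ if a search
fails. Given the seeds and the other users' keys, the instances are independent.
So Lemma~\ref{bphide} applies to them one at a time.

\smallskip\noindent\textbf{Game 4.} The seed $k_{r^*}$ is now used only to compute
the strings $Y^t_{r^*}$, which enter $\Psi^t$ and $e_t$. Replace these strings by
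independent uniform ones.

\smallskip In Game~4, fix everything except these strings. Since $\omega^t_{r^*}$
is uniform, $\Psi^t$ can be sampled from $\Phi^t$. Since $R^t_{r^*}$ is uniform,
$\Phi^t$ is uniform and independent of $\rho^t_{r^*}$. The view is therefore
independent of $(\rho^t_{r^*})_{t\le T}$. Given the view, the $e_t$ are
independent outputs of $\Samp$, as required.
\end{proof}

\section{Proof of Theorem~\ref{general}}\label{appB}

We no longer have a PRF of low depth, and we know nothing about the orders of
elements of $G$.

\subsection{Preliminaries}

We may assume that there is a public $g\in G$ such that, for integers $p$,
\begin{equation}\label{exponent}
pg=0\quad\Longrightarrow\quad pG=\{0\}.
\end{equation}
To see this, let $j=\lceil\log_2|G|\rceil+\kappa$ and choose $g\in G^j$ uniformly.
If $pG\ne\{0\}$, then the elements annihilated by $p$ form a proper subgroup, so
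$\Pr[pg=0]\le2^{-j}$. A union bound over the residues $p$ modulo $|G|$ shows that
\eqref{exponent} fails with probability at most $2^{-\kappa}$.
Lemma~\ref{subset}, which is the only hardness property of $G$ used below, carries
over to $G^j$ by stacking rows. We rename $G^j$ as $G$ and fix a good $g$. In
particular $g\ne0$.

We again use two published results.

\medskip\noindent\textbf{Garbled circuits} \cite{Yao,LP}. Given one-way functions,
a circuit with hardwired secret values can be garbled, with two $\kappa$-bit labels
for each input bit. The garbled circuit and the labels of an input reveal the
corresponding output. They can be simulated from that output and the circuit
without its secret values.

\medskip\noindent\textbf{Two-round secure computation} \cite{BL18}. A
\emph{semi-malicious} party follows the protocol but chooses its input and random
tape arbitrarily. Two-round oblivious transfer with semi-malicious security implies
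a two-round broadcast protocol for every polynomial-size function that is secure
against any number of semi-malicious parties. We need the following special case.
Fix arbitrary inputs for all parties and arbitrary tapes for all parties but one.
If the tape of that party is uniform, her two messages can be simulated, up to
$\approx$, from the inputs and tapes of the others and one evaluation of the
function in which her argument is her true input.

\begin{Lem}\label{ot}
There is a two-round oblivious transfer with semi-malicious security.
\end{Lem}
\begin{proof}
We use the lossy functions of Peikert and Waters \cite{PW}. Let
$J=\lceil\ell\log_2|G|\rceil+2\kappa$ and let $I$ be the $J\times J$ identity
matrix. A receiver with bit $b$ picks uniform $A\in G^{J\times\ell}$ and
$X\in\{0,1\}^{\ell\times J}$. She sends $A$ and $U_1=AX+bIg$, which hides $b$ by
Lemma~\ref{subset}. Put $U_0=U_1-Ig$. Then $U_b=AX\pm Ig$ and $U_{1-b}=AX$.

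For each $\nu\in\{0,1\}$, the sender picks fresh uniform $r,r'\in\{0,1\}^J$. He
sends $r^\top A$, $r^\top U_\nu$, $r'$ and the sum of $r^\top r'$ and his $\nu$-th
bit modulo $2$. For $\nu=b$, the receiver computes $r^\top U_b-r^\top AX$, which
gives $r$ and hence the bit. For $\nu=1-b$ and \emph{every} choice of $A$ and $X$,
the first two components are determined by $r^\top A$, which takes at most
$|G|^\ell$ values. By the leftover hash lemma the bit is statistically hidden.
\end{proof}

\subsection{Transferring a label}

An instance now involves two users, a \emph{prover} and a \emph{verifier}, and a
polynomial-size circuit $C(k,t)\in\{0,1\}$. The prover knows $k$. In time-step $t$
the verifier holds strings $\lambda^t_0,\lambda^t_1\in\{0,1\}^\kappa$. The analyst
is to learn $\nu=C(k,t)$ and $\lambda^t_\nu$.

Let $C$ consist of NAND gates, each with two distinct input wires. The
\emph{secret} input wires carry the bits of $k$. The \emph{public} input wires
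carry the bits of $t$ and the constant $1$. The output wire $o$ leaves a gate and
enters none. Write $x_a$ for the value on wire $a$, omitting the index $t$. Each
wire has a key $s_a\in\{0,1\}^\ell$. The prover, the verifier and the analyst hold
vectors $\xi_a$, $\eta_a$ and $p_a$ in $\Z^\ell$, respectively, such that
\begin{equation}\label{inv}
\xi_a+\eta_a+p_a=x_as_a.
\end{equation}

\begin{description}
\item[Setup.] Choose all $s_a$ uniformly and give them to the verifier. For each
secret input wire $a$, give a uniform $\eta_a\in[2^\kappa]^\ell$ to the verifier
and $\xi_a=x_as_a-\eta_a$ to the prover. For each gate with inputs $a,b$ and output
$c$, and each $l\in[\ell]$, choose a fresh uniform $A\in G^{\ell\times\ell}$ and
publish the \emph{record}
\[\big(A,\quad s_a^\top A,\quad As_b,\quad s_a^\top As_b+s_c[l]\,g\big).\]

\item[Inputs.] For every input wire put $p_a=0$. For a public input wire put
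$\xi_a=0$ and $\eta_a=x_as_a$.

\item[Gates.] For a record as above, let $v=x_ax_bs_c[l]$ and
\[E(\xi,\xi')=(x_as_a-\xi)^\top A\,(x_bs_b-\xi')+vg.\]
Expanding the product shows that $E(\xi,\xi')$ can be computed from the record and
$x_a,x_b,\xi,\xi'$. The prover draws a mask $y\in[B_t]$, sets $\xi_c[l]=-y$ and
sends
\[m=E(\xi_a,\xi_b)-yg.\]
The verifier draws a mask $y'\in[B_t]$, sets $\eta_c[l]=s_c[l]-y'$ and sends
\[\eta_a^\top A,\qquad A\eta_b,\qquad \eta_a^\top A\eta_b+y'g.\]
Both masks protect the bit $v$. From the verifier's message and $p_a,p_b$, the
analyst computes
\[m'=(p_a+\eta_a)^\top A\,(p_b+\eta_b)+y'g.\]
By \eqref{inv} for $a$ and $b$, we have $m'-m=(y+y'-v)g$. We define
$p_c[l]=y+y'-v$. The analyst finds it by searching $[2B_t]$.

\item[Output.] The prover sends $x_o$ and $\xi_o$. For $\nu=0,1$ the verifier picks
a fresh uniform $D_\nu\in G^{\kappa\times\ell}$ and sends
\[D_\nu,\qquad D_\nu(\nu s_o-\eta_o)+\lambda^t_\nu\,g.\]
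\end{description}

A gate preserves \eqref{inv}, since
$\xi_c[l]+\eta_c[l]+p_c[l]=s_c[l]-v=(1-x_ax_b)s_c[l]$. The search may return an
integer other than $p_c[l]$, but by \eqref{exponent} the difference annihilates
$G$. This is harmless, because the analyst uses offsets only to multiply group
elements. Below, $p_a$ always denotes the true offset. At the end the analyst uses
$\xi_o+p_o=x_os_o-\eta_o$ to recover $\lambda^t_{x_o}g$, and hence
$\lambda^t_{x_o}$. No message of either user depends on an offset or on a message
of the other user.

\begin{Lem}\label{prover}
Let the prover's masks be uniform, conditioned on being unexposed. Then her
messages for $t\le T$ can be sampled exactly and efficiently from the records, the
verifier's setup data and masks, and the bits $(C(k,t))_{t\le T}$. The records and
the verifier's setup data are independent of $k$.
\end{Lem}
\begin{proof}
The second claim holds by construction. The verifier's data determine all $s_a$
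and $\eta_a$. By Lemma~\ref{masks}, we can sample each offset $p_c[l]=(y-v)+y'$ by
drawing $y-v$ uniformly from $[B_t-1]$. The prover's messages are then
$m=m'-p_c[l]g$, $x_o=C(k,t)$ and $\xi_o=x_os_o-\eta_o-p_o$.
\end{proof}

\begin{Lem}\label{verifier}
Fix $k$ and all strings $\lambda^t_\nu$. Let the verifier's randomness be uniform,
conditioned on his masks being unexposed. Consider the records, the prover's setup
data and the verifier's messages for $t\le T$. Their joint distribution changes
indistinguishably if every $\lambda^t_{1-C(k,t)}$ is replaced by zero.
\end{Lem}
\begin{proof}
Put $\tau_a=x_as_a-\eta_a$. For a public input wire, $\tau_a=0$. For a secret input
wire, $\tau_a$ is the prover's vector $\xi_a$. Whatever $s_a$ is, it is within
statistical distance $\ell2^{-\kappa}$ of the negative of a uniform vector in
$[2^\kappa]^\ell$. For a gate output, $\tau_c[l]=y'-v$ is uniform on $[B_t-1]$ by
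Lemma~\ref{masks}. Up to a negligible error, we may therefore sample all $\tau_a$,
for all $t\le T$, independently of the wire keys and the records.

The verifier's message for a record equals
\[x_a\,s_a^\top A-\tau_a^\top A,\qquad x_b\,As_b-A\tau_b,\qquad
E(\tau_a,\tau_b)+\tau_c[l]\,g.\]
It can be computed from the record, the wire values and the vectors $\tau$. His
output messages are $D_\nu$ and
\begin{equation}\label{label}
D_\nu\tau_o+(\nu-x_o)D_\nu s_o+\lambda^t_\nu\,g.
\end{equation}
Thus the wire keys are needed only for the records and for the terms $D_\nu s_o$
with $\nu\ne x_o$.

We now treat the wires in topological order, and eliminate one key at a time by
Lemma~\ref{subset}. When wire $b$ is treated, the records of the gate that produces
it, if any, will already be uniform. Consider a record of a gate that reads $b$,
say as its second input; the other case is the transpose.
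\begin{itemize}
\item If the other input $a$ has not been treated, the record is computable from
$(A,As_b)$, $s_a$ and $s_c$. Replacing $As_b$ by a uniform $U$ turns it into
$(A,s_a^\top A,U,s_a^\top U+s_c[l]g)$.
\item If $a$ has been treated, then by the transpose of the first case the record
has the form $(A,U^\top,As_b,U^\top s_b+s_c[l]g)$ with uniform $U$. Replacing
$As_b$ and $U^\top s_b$ by uniform values makes the whole record uniform.
\end{itemize}
In all these records, $s_b$ occurs only through its products with independent
uniform vectors in $G^\ell$. One application of Lemma~\ref{subset} therefore
justifies all the replacements for $b$. The records of a gate are uniform once both
its inputs have been treated, as we assumed.

When we reach $o$, its key occurs only in the terms $D_\nu s_o$ with $\nu\ne x_o$.
We replace these by uniform vectors as well. Then \eqref{label} is independent of
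$\lambda^t_\nu$ for $\nu\ne x_o$. The resulting distribution is the same for the
original strings and for the zero strings.
\end{proof}

\subsection{The scheme and its security}

Every user $i$ plays $\kappa$ \emph{virtual parties} $(i,r)$, $r\in[\kappa]$. A
further party $0$ has no input and is played by the analyst. By Lemma~\ref{ot}
there is a two-round protocol $\Pi$ among these $n\kappa+1$ parties in which party
$0$ obtains the value of the function $\Phi$ from \eqref{Phi}. The index in
\eqref{Phi} now ranges over all virtual parties.

Party $(i,r)$ has a seed $k_{i,r}$. In time-step $t$, its input
$(R^t_{i,r},\rho^t_{i,r})$ and its tape are read from $\PRF_{k_{i,r}}(t)$. The tape
of party $0$ is derived likewise from a public seed. Each bit of the first message
of party $(i,r)$ is thus a polynomial-size circuit in $(k_{i,r},t)$.

\begin{description}
\item[$\mathsf{Setup}$:] Choose the seeds. For every party $(i,r)$, every bit of
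its first message and every user $j\ne i$, create $\kappa$ independent instances
for that bit, with prover $i$ and verifier $j$. Let $N$ be the number of
instances, let $W$ be the largest number of records in an instance, and define
$B_t$ by \eqref{Bt}. The key $K_i$ contains $i$, the seeds $k_{i,r}$, her setup
data from the instances, and an independent \emph{auxiliary} PRF key that
generates all her remaining randomness. The records and the seed of party $0$ form
$\pp$.

\item[$\mathsf{Share}$:] User $j$ garbles a circuit that takes the first messages
of the other users' parties and outputs both messages of each of her own parties.
She splits each input label into $\kappa$ random shares whose XOR is the label,
independently for all labels. For each input bit, she uses the shares of its two
labels as the strings $\lambda^t_0,\lambda^t_1$ in the $\kappa$ instances for this
bit. Her hint consists of the garbled circuit and all her messages as prover and
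as verifier. Her pad is $u_{j,t}=\sum_rR^t_{j,r}$.

\item[$\mathsf{Rec}$:] Evaluate all instances, combine the shares into labels and
evaluate the garbled circuits. This gives the transcript of $\Pi$. Let $z_t$ be
the output of party $0$.
\end{description}

The first two algorithms run in time $\mathrm{poly}(\kappa,n)$, and the third in
time $t^2\cdot\mathrm{poly}(\kappa,n)$. The transcript depends on the seeds only
through the outputs of $\PRF$, and an error of $\Pi$ can be recognised efficiently
from these outputs. So $\Pi$ remains correct on pseudo-random tapes. Except with
negligible probability, we have for all $t\le T$
\begin{equation}\label{et}
e_t=\Samp\Big(\bigoplus_{i,r}\rho^t_{i,r}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{general}]
Fix $h$ and $T$. We modify $(V_h,(e_t)_{t\le T})$ in a sequence of games, defining
$e_t$ by \eqref{et} throughout. A label of $h$ is \emph{active} if it corresponds
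to the true value of its input bit, and \emph{inactive} otherwise.

\smallskip\noindent\textbf{Game 1.} Replace the outputs of the auxiliary key of $h$
by true randomness, and fix the set of her exposed masks. By Lemma~\ref{masks},
fewer than $\kappa$ instances are exposed, except with negligible probability. This
has two consequences. Every input bit of her circuit has an unexposed instance.
Also, there is an $r^*$ such that all instances for the bits of party $(h,r^*)$ are
unexposed.

\smallskip\noindent\textbf{Game 2.} In every unexposed instance with verifier $h$,
replace the shares of the inactive labels by zero. Once the seeds and all label
shares are fixed, the setup of such an instance and the randomness of $h$ in it are
independent of the rest of the experiment. Hence Lemma~\ref{verifier} applies to
one instance at a time.

\smallskip\noindent\textbf{Game 3.} At most $\kappa-1$ shares of each inactive label
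remain in use. They are uniform and independent of the garbling. We may therefore
simulate each garbled circuit of $h$, with its active labels, from the messages of
her parties in $\Pi$.

\smallskip\noindent\textbf{Game 4.} In the instances for the bits of party
$(h,r^*)$, sample the prover's messages from the first messages of that party, as
in Lemma~\ref{prover}. The distribution does not change. The prover's setup data
are not part of $V_h$ and are no longer needed.

\smallskip\noindent\textbf{Game 5.} The seed $k_{h,r^*}$ is now used only to derive
the inputs and tapes of party $(h,r^*)$. Replace these by independent uniform
strings. The view depends on them only through the messages of this party in
$\Pi$.

\smallskip\noindent\textbf{Game 6.} For $t=1,\dots,T$ in turn, replace the two
messages of party $(h,r^*)$ by simulated ones. The inputs and tapes of the other
parties are fixed by their seeds, and the tape of $(h,r^*)$ is fresh in each
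time-step. So semi-malicious security applies.

\smallskip In Game~6, the view depends on $(R^t_{h,r^*},\rho^t_{h,r^*})$ only
through one value of $\Phi$. This value is masked by the uniform $R^t_{h,r^*}$, so
it is uniform and independent of $\rho^t_{h,r^*}$. By \eqref{et}, given the view,
the $e_t$ are independent outputs of $\Samp$, as required.
\end{proof}

\end{document}
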